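\documentclass[aps,prl,onecolumn,floatfix]{revtex4-1}
\usepackage{amsfonts,amsmath,amssymb}
\newcommand{\beq}{\begin{equation}}
\newcommand{\eeq}{\end{equation}}
\newcommand{\bra}{\langle}
\newcommand{\ket}{\rangle}
\newcommand{\Tr}{{\rm Tr}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cH}{\mathcal{H}}
\begin{document}

\title{\bf The size of fluctuations around typicality for interacting quantum spin systems}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
Consider a translation invariant spin hamiltonian of finite range, in any dimension, and a pure state picked uniformly in an energy shell at finite positive temperature. We determine the exact exponential size, in every Schatten norm, of the fluctuations of a reduced density matrix around its mean. The sub-system fills a fraction $f$ of the volume, its boundary is of the order of a cross-section, and the width of the shell is at least a large constant times that cross-section. The exponent depends on the hamiltonian only through the entropy density. As $f\to0$, the growth of the trace distance with the sub-system is given by the R\'enyi entropy of order $1/3$. In the absence of first order transitions there is a critical fraction $f_c<1/2$. Below $f_c$, the trace distance is set by configurations in which the sub-system is three times hotter than its complement. Between $f_c$ and $1/2$, it is set by those in which the two have equal entropies. The same exponent bounds, in quadratic mean, the reduced off-diagonal matrices of the energy eigenstates.
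\end{abstract}

\maketitle

{\bf Introduction.--}
Most pure states in an energy shell of a large quantum system give nearly the same density matrix to a small sub-system. This is canonical typicality \cite{GLTZ,PSW}. Bauer, Bernard and Jin \cite{BBJ} proposed to regard the deviation from the typical density matrix as a random matrix. Without energy conservation they identified it with the Gaussian unitary ensemble (GUE), and in a shell of dimension $\Omega$ they argued for a thermal deformation of the GUE, of amplitude $\Omega^{-1/2}$. For the GUE, the semicircle law gives every Schatten norm of the deviation. This includes the trace norm, which measures the best chance of detecting it. What are these norms at finite temperature, when the sub-system interacts with the rest?

Upper bounds are known. Popescu, Short and Winter \cite{PSW} bound the mean trace norm by $\sqrt M$ times the Hilbert--Schmidt norm, and then by $M/\sqrt\Omega$, with $M$ the dimension of the sub-system. They also give a version restricted to a typical subspace. Such estimates have been applied to interacting lattice systems \cite{MAMW} and extended to other ensembles \cite{TTV}. Decoupling theorems \cite{DBWR,Dupuis} give finer upper bounds, in terms of conditional R\'enyi entropies which then have to be evaluated. Exact trace distances are known for unconstrained random states \cite{PPZ,KNR}. At finite temperature, R\'enyi entropies and distinguishability measures have been computed by saddle points, after modelling the states as random superpositions of eigenstates of the two decoupled parts \cite{LG,MS,DW,KNR}. To our knowledge, the true decay rate of the error in canonical typicality has not been established for an interacting lattice hamiltonian at finite temperature.

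This letter determines that rate for translation invariant interactions of finite range, extensive sub-systems with a regular boundary, and shells wide compared with the interface energy. We assume neither weak coupling nor decay of correlations, and phase transitions are allowed.

\medskip
{\bf Typical states of interacting lattice systems.--}
Let $V$ be a cube of side $L$ in $\mathbb Z^d$, with $q$ states per site. A region and its volume are denoted by the same letter. Fix a hermitian term $h$ of finite range. Let $H_X$ be the sum of its translates supported in a region $X$, and $Z_X(b):=\Tr\, e^{-bH_X}$. The hamiltonian $H$ is $H_V$, or its periodic version.

Let $p(b):=\lim V^{-1}\log Z_V(b)$ be the pressure, and $s(w):=\inf_{b\in\mathbb R}[bw+p(b)]$ the entropy density. The function $s$ is concave, continuous and non-negative on the interval $[u_-,u_+]$ of possible energy densities. It reaches its maximum $\log q$ at the infinite temperature energy density $u_0$. We fix an energy density $u$ with
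\[ u_-<u<u_0 . \]
Then $s(u)>0$, and the inverse temperature $\beta=s'(u)$ is finite and positive.

The sub-system $v\subset V$ satisfies $v/V\to f\in(0,1)$ and has at most $\kappa L^{d-1}$ boundary bonds, with $\kappa$ fixed. Its complement is $B:=V\setminus v$. Let $P$ be the spectral projector of $H$ on the shell $(\cE-\delta\cE,\cE]$, where $\cE/V\to u$, and let $\Omega:=\Tr P$. We pick a unit vector $\psi$ uniformly in the range of $P$. This is the invariant measure of the ergodic flows of \cite{BBJ}. We set
\[ \rho_v:=\Tr_B|\psi\ket\bra\psi|,\qquad \bar\rho_v:=\E[\rho_v]=\Omega^{-1}\Tr_BP,\qquad \delta\rho_v:=\rho_v-\bar\rho_v . \]
The centring is at the exact mean, not at the Gibbs state. Schatten norms are written $\|A\|_r=(\Tr|A|^r)^{1/r}$.

A {\it split} of the energy is a pair $u_v,u_B\in[u_-,u_+]$ with $fu_v+(1-f)u_B=u$. Its entropies are $\sigma_v:=fs(u_v)$ and $\sigma_B:=(1-f)s(u_B)$. Define
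\beq\label{eq:Phi}
\Phi_r(f):=\max_{\rm splits}\ \phi_r(\sigma_v,\sigma_B),\qquad
\phi_r(\sigma_v,\sigma_B):=\frac{\min(\sigma_v,\sigma_B)}{r}+\frac{\sigma_v+\max(\sigma_v,\sigma_B)}{2}.
\eeq

{\bf Theorem.} {\it In this setting there is a constant $C_0$, depending only on $d$, $h$ and $\kappa$, with the following property. If $C_0L^{d-1}\le\delta\cE\le\infty$, then $V^{-1}\log\Omega\to s(u)$ and, for every $1\le r\le\infty$,
\beq\label{eq:main}
\lim_{L\to\infty}\frac1V\log\|\delta\rho_v\|_r=\Phi_r(f)-s(u)
\eeq
almost surely. The same limit holds with $\|\delta\rho_v\|_r$ replaced by its mean.}

For a chain, a large enough constant width is thus allowed. The formula can be read in the decoupled picture of \cite{LG,MS,DW}. A split defines a block in which $\psi$ is a Gaussian matrix of size $n_v\times n_B$, with $n_v=e^{V\sigma_v}$ and $n_B=e^{V\sigma_B}$. This block contributes $\min(n_v,n_B)$ eigenvalues of size $\sqrt{n_v\max(n_v,n_B)}/\Omega$. The picture is not a proof. The dominant blocks generally have exponentially small weight, so they could be swamped by what the interface scatters out of the typical ones. The theorem shows that this does not happen.

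The consequences which follow are proved in the Supplementary Material. Let
\[ s_\alpha:=\frac{p(\alpha\beta)-\alpha p(\beta)}{1-\alpha} \]
be the R\'enyi entropy density of the Gibbs state. For small sub-systems and $1\le r<\infty$,
\beq\label{eq:small}
\lim_{f\to0}\ \lim_{L\to\infty}\ \frac1v\log\big(\sqrt\Omega\,\|\delta\rho_v\|_r\big)=\frac1r\,s_{r/(r+2)} .
\eeq
For the GUE the right hand side would be $\frac1r\log q$. Here $s_\alpha$ is strictly decreasing in $\alpha$, so the spectrum of $\delta\rho_v$ has no single scale. In the sense of \eqref{eq:small}, the trace distance is
\[ \|\delta\rho_v\|_1\approx e^{v\,s_{1/3}}/\sqrt\Omega . \]
The estimate $\sqrt M\|\delta\rho_v\|_2$, with $M=q^v$, has $\frac12(\log q+s_{1/2})$ in place of $s_{1/3}$. This is strictly larger.

At finite $f$, write $\|\delta\rho_v\|_1=e^{-\gamma V+o(V)}$, with $\gamma(f):=s(u)-\Phi_1(f)$. Suppose that $s$ is strictly concave on $[u_-,u_0]$. This means that there is no first order transition at positive temperature, and it holds for all chains \cite{Araki}. There is then a critical fraction $f_c\in(0,\frac12)$, and there are three regimes.

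(i) For $f\le f_c$, we have $\gamma>0$ and the optimal split satisfies $s'(u_B)=3s'(u_v)$. The sub-system is exactly three times hotter than its complement.

(ii) For $f_c\le f<\frac12$, we have $\gamma>0$ and the optimal split satisfies $\sigma_v=\sigma_B$. If $s$ is $C^2$ near $u$, with finite specific heat $c=-\beta^2/s''(u)$, then
\beq\label{eq:half}
\gamma(f)\sim\frac{s(u)^2}{2c}\,(1-2f)^2\qquad\text{as }f\uparrow\tfrac12 .
\eeq

(iii) For $f\ge\frac12$, we have $\gamma=0$.

If instead $u$ lies inside a coexistence interval, where $s$ is affine, then $\gamma$ vanishes already at some $f<\frac12$. As an illustration of (i) and (ii), insert in \eqref{eq:Phi} the function $s(w)\propto\sqrt{w-u_-}$, which is the low temperature form expected for a conformal chain. One finds $f_c=\frac14$, with $\gamma/s(u)=1-\frac12\sqrt{1+8f}$ in the first regime and $\gamma/s(u)=1-2\sqrt{f(1-f)}$ in the second.

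The index $1/3$ also appears in an elementary bound, valid at finite size for any non-zero projector $P$ on $\cH_v\otimes\cH_B$. In an eigenbasis of $\bar\rho_v$, with eigenvalues $\pi_j$,
\beq\label{eq:univ}
\E|\bra j|\delta\rho_v|k\ket|^2\le\frac{\min(\pi_j,\pi_k)}{\Omega+1},\qquad\quad
\E\|\delta\rho_v\|_1\le\frac{e^{S_{1/3}(\bar\rho_v)}}{\sqrt{\Omega+1}},
\eeq
where $S_\alpha(\rho)=(1-\alpha)^{-1}\log\Tr\rho^\alpha$. The second inequality is a close relative of the weighted Hilbert--Schmidt estimates of \cite{DBWR}. By \eqref{eq:small}, no index larger than $1/3$ can be used in it.

The first inequality calls for a correction to \cite{BBJ}. The variance $\Omega^{-1}[\Tr\, a^2\rho_{\rm Gibbs}-(\Tr\, a\rho_{\rm Gibbs})^2]$ proposed there gives $(\pi_j+\pi_k)/2\Omega$ for an off-diagonal element, which is too large when $\pi_j\neq\pi_k$. Its derivation replaces $(PaP)^2$ by $Pa^2P$, and this is exact only for observables that preserve the shell. The GUE statement of \cite{BBJ} for unconstrained dynamics is not affected.

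Finally, the sub-system form of the eigenstate thermalisation hypothesis \cite{DLL} asserts that the matrices $\Tr_B|i\ket\bra j|$ built from distinct eigenstates are exponentially small in trace norm. Under the hypotheses of the theorem, every orthonormal basis of the shell, and in particular an eigenbasis, obeys
\beq\label{eq:eth}
\Big(\frac1{\Omega^2}\sum_{i,j}\big\|\Tr_B|i\ket\bra j|\big\|_1^2\Big)^{1/2}\le e^{-\gamma V+o(V)} .
\eeq
No chaoticity is needed. A random basis attains this exponent on average.

\medskip
{\bf Reduction to two Gaussian vectors.--}
We now prove the theorem. We first replace $\delta\rho_v$ by a matrix which is linear in each of two independent vectors, and then bound that matrix from above and from below. It is enough to treat $r<\infty$, because $\|\cdot\|_\infty\le\|\cdot\|_r\le q^{V/r}\|\cdot\|_\infty$ and $\Phi_r\to\Phi_\infty$. For a random matrix $A$, write $[A]_r:=(\E\|A\|_r^2)^{1/2}$.

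Let $g,g'$ be independent standard complex Gaussian vectors in $\cH_V$. Set $\xi=Pg$, $\xi'=Pg'$ and
\[ Y:=\Tr_B|\xi\ket\bra\xi'| . \]
We may take $\psi=\xi/|\xi|$. It is independent of $|\xi|^2$, whose mean and variance both equal $\Omega$. The matrix
\[ R:=\Tr_B(|\xi\ket\bra\xi|-P)=|\xi|^2\,\delta\rho_v+(|\xi|^2-\Omega)\,\bar\rho_v \]
is centred, and $\E[R|\psi]=\Omega\,\delta\rho_v$. Let $R'$ be its copy built from $\xi'$. The change of variables $(\xi\pm\xi')/\sqrt2$ shows that $R-R'$ has the law of $Y+Y^\dag$. The change $\xi\to i\xi$ shows that $i(Y-Y^\dag)$ has that law too. Hence $\E\|R\|_r\le\E\|R-R'\|_r\le2\E\|Y\|_r$ by Jensen's inequality, and $[Y]_r\le[R-R']_r\le2[R]_r$. It follows that
\beq\label{eq:compare}
\Omega\,\E\|\delta\rho_v\|_r\le2\,\E\|Y\|_r,\qquad\quad [Y]_r\le2(\Omega+1)[\delta\rho_v]_r+2\sqrt\Omega .
\eeq

We shall prove that
\beq\label{eq:goal}
\Omega=e^{Vs(u)+o(V)},\qquad \E\|Y\|_r\le e^{V\Phi_r+o(V)},\qquad [Y]_r\ge e^{V\Phi_r-o(V)} .
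\eeq
These estimates imply the theorem. Indeed, the uniform split $u_v=u_B=u$ shows that $\Phi_r>s(u)/2$, so the term $2\sqrt\Omega$ in \eqref{eq:compare} is negligible. The function $\psi\mapsto\|\delta\rho_v\|_r$ is $2$-Lipschitz, because $\|\cdot\|_r\le\|\cdot\|_1$ and the partial trace contracts the trace norm. By the Poincar\'e inequality on the sphere, its variance is at most $4/\Omega$, which is exponentially smaller than $[\delta\rho_v]_r^2$. Its mean is therefore asymptotic to $[\delta\rho_v]_r$, and equals $e^{V(\Phi_r-s(u))+o(V)}$ by \eqref{eq:compare} and \eqref{eq:goal}. Chebyshev's inequality and the Borel--Cantelli lemma give the almost sure limit.

\medskip
{\bf Removing the interface.--}
Expand in product operators each term of $H$ which belongs neither to $H_v$ nor to $H_B$. This gives
\beq\label{eq:cut}
H=H_v+H_B+\sum_\mu J_\mu\,O_\mu\otimes O'_\mu,\qquad \|O_\mu\|_\infty,\|O'_\mu\|_\infty\le1,\qquad J:=\sum_\mu|J_\mu|=O(L^{d-1}).
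\eeq
In particular $\Omega\le e^{\beta(\cE+J)}Z_v(\beta)Z_B(\beta)=e^{Vs(u)+o(V)}$.

The next lemma transfers any suitable estimate from product operators to the shell. It uses a Dyson expansion in the interface and H\"older's inequality, a device also used to prove a thermal area law for the negativity \cite{SDHS}.

{\bf Lemma.} {\it Let $\cN(K,K')$ be a function of two operators on $\cH_V$ which is a seminorm in each of them. Assume that $\cN(KD,K'D')\le\cN(K,K')$ for all contractions $D,D'$. Assume also that, for some $x_1,x_2,y\in(0,1]$ and all product operators,
\beq\label{eq:product}
\cN(a\otimes b,a'\otimes b')\le\|a\|_{1/x_1}\,\|a'\|_{1/x_2}\,\|b'^\dag b\|_{1/y} .
\eeq
Then, with $x:=x_1+x_2$ and for every $\lambda>0$,}
\beq\label{eq:lemma}
\cN(P,P)\le e^{\lambda(\cE+J)}\,Z_v(\lambda/x)^x\,Z_B(\lambda/y)^y .
\eeq

{\it Proof.} For $\tau>0$ we have $P=e^{\tau\cE}e^{-\tau H}D$, where $D=e^{\tau(H-\cE)}P$ is a contraction. With $\tau_i:=\lambda x_i/x$, this gives
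\[ \cN(P,P)\le e^{\lambda\cE}\,\cN(e^{-\tau_1H},e^{-\tau_2H}) . \]
The Dyson series for \eqref{eq:cut} writes $e^{-\tau H}$ as an integral of operators $a\otimes b$, against a complex measure of total variation $\sum_n(\tau J)^n/n!=e^{\tau J}$. Here
\[ a=e^{-t_0H_v}O_{\mu_1}e^{-t_1H_v}\cdots O_{\mu_n}e^{-t_nH_v},\qquad t_k\ge0,\quad \textstyle\sum_kt_k=\tau, \]
and $b$ is the same product with $H_B$ and the $O'_\mu$. For $0<z\le1$, H\"older's inequality gives
\[ \|a\|_{1/z}\le\prod_k\|e^{-t_kH_v}\|_{\tau/(zt_k)}=Z_v(\tau/z)^z, \]
and likewise $\|b\|_{1/z}\le Z_B(\tau/z)^z$. In the expansion of $e^{-\tau_iH}$, take $z=x_i$ on $v$ and $z=yx_i/x$ on $B$. One more use of H\"older's inequality, for $b'^\dag b$, bounds the right hand side of \eqref{eq:product} by $Z_v(\lambda/x)^xZ_B(\lambda/y)^y$, for every pair of terms. The triangle inequality in each argument costs a factor $e^{(\tau_1+\tau_2)J}=e^{\lambda J}$. $\square$

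Taking $L\to\infty$ and optimising over $\lambda$ (Section A of the Supplementary Material), we get
\beq\label{eq:Psi}
\limsup\frac1V\log\cN(P,P)\le\Psi(x,y):=\max_{\rm splits}\,(x\sigma_v+y\sigma_B).
\eeq
To compare with \eqref{eq:Phi}, introduce
\[ \ell_1:=\big(\tfrac12+\tfrac1r\big)\sigma_v+\tfrac12\sigma_B,\qquad \ell_2:=\sigma_v+\tfrac1r\sigma_B . \]
Then $\phi_r=\min(\ell_1,\ell_2)$ for $r\le2$, and $\phi_r=\max(\ell_1,\ell_2)$ for $r\ge2$.

For $r\le2$, take $\cN_0(K,K'):=\E\|\Tr_B\,K|g\ket\bra g'|K'^\dag\|_r$, so that $\cN_0(P,P)=\E\|Y\|_r$. Section B shows that the lemma applies for every $y\in[\frac12,\frac1r]$, with $x=1+\frac1r-y$. The expression $x\sigma_v+y\sigma_B$ is concave in the split and affine in $y$. It equals $\ell_1$ and $\ell_2$ at the two ends of the range of $y$. By the minimax theorem, $\min_y\Psi(x,y)=\Phi_r$.

For $r>2$, Section B bounds $\E\|Y\|_r$, up to a constant, by the largest of four functions $\cN_k(P,P)$. The lemma applies to each of them separately, with $(x,y)$ equal to $(\frac12+\frac1r,\frac12)$, $(1,\frac1r)$ or $(\frac2r,\frac1r)$. The last pair is dominated by the second, so the largest value of $\Psi$ is again $\Phi_r$. This proves the upper bounds in \eqref{eq:goal}.

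\medskip
{\bf A product subspace close to the shell.--}
Fix a split with $u_v,u_B\in(u_-,u_+)$, and a small $\epsilon>0$. Section C constructs a projector $Q=Q_v\otimes Q_B$, whose factors have ranks $n_v$ and $n_B$, such that for large $L$
\beq\label{eq:Q}
QPQ\ge\tfrac34\,Q,\qquad n_v\ge e^{V\sigma_v-o(V)},\qquad n_B\ge e^{V(\sigma_B-\epsilon\log q)-o(V)} .
\eeq
This is the only place where the width of the shell matters. Since $\Omega\ge\Tr\, PQ\ge\frac34n_vn_B$, the uniform split gives the lower bound on $\Omega$ in \eqref{eq:goal}.

We test $Y$ against $Y_Q:=\Tr_B\,Q|\xi\ket\bra\xi'|Q$. Choose a product basis $|ik\ket$ in which $Q$ selects $i\le n_v$ and $k\le n_B$. The vectors $\xi$ and $\xi'$ are independent with covariance $P$, so
\beq\label{eq:overlap}
\E\,\Tr\, YY_Q^\dag=\sum_{k}\sum_{l\le n_B}\Big|\sum_{i\le n_v}\bra ik|P|il\ket\Big|^2\ \ge\ \frac9{16}\,n_v^2\,n_B .
\eeq
We kept only the terms $k=l$. All terms are non-negative, so the part of the state outside $Q$ cannot cancel the contribution of the block.

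Next we bound $Y_Q$. The vector $Q\xi$ has covariance $QPQ\le Q$. Adding an independent Gaussian vector of covariance $Q-QPQ$ turns it into a standard Gaussian $n_v\times n_B$ matrix $G$. Do the same for $Q\xi'$. Jensen's inequality gives $\E\|Y_Q\|_\infty^2\le\E\|GG'^\dag\|_\infty^2$.

Let $m=\min(n_v,n_B)$. Choose an $n_B\times m$ isometry $U$, depending only on $G$, with $G=GUU^\dag$. Then $\|GG'^\dag\|_\infty\le\|G\|_\infty\|G'U\|_\infty$, and $G'U$ is a standard Gaussian $n_v\times m$ matrix independent of $G$. The mean squared norm of a standard Gaussian matrix is at most a constant times its larger dimension. Hence
\[ \E\|Y_Q\|_\infty^2\le C\,n_v\max(n_v,n_B) . \]
Since $Y_Q$ has rank at most $m$, we have $|\Tr\, YY_Q^\dag|\le m^{1-1/r}\|Y\|_r\|Y_Q\|_\infty$. The Cauchy--Schwarz inequality and \eqref{eq:overlap} now yield
\beq\label{eq:lower}
[Y]_r\ \ge\ C'\min(n_v,n_B)^{1/r}\sqrt{n_v\max(n_v,n_B)}\ =\ C'e^{\phi_r(\log n_v,\log n_B)},
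\eeq
with $C'>0$ an absolute constant. The function $\phi_r$ is continuous, homogeneous of degree one and non-decreasing in each argument. Insert \eqref{eq:Q}, let $\epsilon\to0$, and optimise over the split. Interior splits are dense, as one sees by mixing any split with the uniform one. This gives the last estimate in \eqref{eq:goal}, and the theorem is proved.

\medskip
{\bf Conclusion.--}
For the systems considered here, the exponential size of the fluctuations around typicality is a thermodynamic quantity. It involves the entropy at energies other than that of the state: for a small sub-system at temperature $T$, the trace distance is fixed by the free energies at $T$ and $3T$.

We have not determined the sub-exponential prefactors. Our lower bounds do not cover shells narrower than the interface energy, nor sub-systems with $v=o(V)$, for which we have only the finite size upper bounds such as \eqref{eq:univ}. It also remains open whether the eigenstates of chaotic hamiltonians saturate \eqref{eq:eth}.

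\newpage
\centerline{\Large\bf Supplementary Material}
\bigskip

{\bf A- Thermodynamic limits}

Consider regions $X\subset V$ with $O(L^{d-1})$ boundary bonds, such that $X/V$ has a positive limit. We use two standard facts \cite{Ruelle,Tasaki}.

(A1) For every real $b$, $X^{-1}\log Z_X(b)\to p(b)$. The extreme eigenvalues of $H_X/X$ tend to $u_\pm$.

(A2) Let $w\in(u_-,u_+)$ and $\eta>0$. Some interval of unit length, within $\eta X$ of $wX$, contains at least $e^{Xs(w)-o(V)}$ eigenvalues of $H_X$.

We recall why neither the shape of $X$ nor phase transitions matter. Tile the lattice by cubes of side $l$, and keep only the terms of $H_X$ which lie inside a tile contained in $X$. By Weyl's inequality, each ordered eigenvalue moves by at most $CX/l+o(V)$. Letting $L\to\infty$ and then $l\to\infty$ gives (A1). It also shows that the pressure $p_l$ of one tile satisfies $|p_l(b)-p(b)|\le C|b|/l$. The Legendre transform of $p_l$ at $w$ is therefore at least $\min_\pm s(w\pm C/l)$. By Cram\'er's theorem, the decoupled tiles have at least $\exp[X\min_\pm s(w\pm C/l)-o(V)]$ eigenvalues within $\eta X/2$ of $wX$. Taking $l$ large and using the pigeonhole principle gives (A2).

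We now derive \eqref{eq:Psi}. By (A1) and \eqref{eq:lemma}, its left hand side is at most
\[ \lambda u+xf\,p(\lambda/x)+y(1-f)\,p(\lambda/y)=\max_{u_v,u_B\in[u_-,u_+]}\Big[x\sigma_v+y\sigma_B+\lambda\big(u-fu_v-(1-f)u_B\big)\Big], \]
where we used $p(b)=\max_w[s(w)-bw]$. The bracket is concave and continuous on a compact convex set, and affine in $\lambda$. By the minimax theorem, the infimum over $\lambda>0$ is the maximum of $x\sigma_v+y\sigma_B$ under the constraint $fu_v+(1-f)u_B\le u$. If the constraint is not saturated, raise those energy densities which lie below $u_0$. This does not lower the entropies, and it reaches equality because $u<u_0$. The maximum is thus $\Psi(x,y)$.

In Section D we also use that the pressure of a finite range interaction is strictly convex in $b$, unless the interaction is physically equivalent to zero \cite{Roos}. That case is excluded by $u_-<u_0$. It follows that $s$ is continuously differentiable on $(u_-,u_+)$, and that $s'$ takes every real value there.
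\bigskip

{\bf B- Estimates for product operators}

{\it The case $1\le r\le2$.} Clearly $\cN_0$ is a seminorm in each argument. Let $D$ be a contraction and $g''$ an independent copy of $g$. Then $Dg+(1-DD^\dag)^{1/2}g''$ has the law of $g$. Averaging over $g''$ and using Jensen's inequality gives $\cN_0(KD,K')\le\cN_0(K,K')$. The second argument is treated in the same way.

View $g,g'$ as matrices $G,G'$, with rows indexed by $\cH_v$ and columns by $\cH_B$. Then
\[ \cN_0(a\otimes b,a'\otimes b')=\E\|a\,G\,\Gamma\,G'^\dag a'^\dag\|_r,\qquad \Gamma:=(b'^\dag b)^T . \]
By unitary invariance we may take $\Gamma$ diagonal, with entries $\Gamma_k\ge0$. Let $y\in[\frac12,\frac1r]$, $t=1/y$ and $x=1+\frac1r-y$, so that $1\le x\le\frac32$. The singular value decomposition provides a factorisation $a=a_1a_2$ with $\|a_1\|_{2/(x-1)}\|a_2\|_2=\|a\|_{2/x}$, and similarly for $a'$. Since $\frac1r=(x-1)+\frac1t$, H\"older's inequality gives
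\[ \|aG\Gamma G'^\dag a'^\dag\|_r\le\|a_1\|_{2/(x-1)}\|a'_1\|_{2/(x-1)}\,\|F\|_t,\qquad F:=\sum_k\Gamma_k\,|a_2G_k\ket\bra a'_2G'_k|, \]
where $G_k,G'_k$ are the columns of $G,G'$.

The terms of $F$ are independent, symmetric and of rank at most one. For $1\le t\le2$, the Clarkson--McCarthy inequality \cite{McCarthy} states that $\frac12(\|A+A'\|_t^t+\|A-A'\|_t^t)\le\|A\|_t^t+\|A'\|_t^t$. Applied to one term after another, it gives
\[ \E\|F\|_t^t\le\sum_k\Gamma_k^t\ \E|a_2G_k|^t\ \E|a'_2G'_k|^t\le\big(\|\Gamma\|_t\,\|a_2\|_2\,\|a'_2\|_2\big)^t . \]
Since $\E\|F\|_t\le(\E\|F\|_t^t)^{1/t}$, this proves \eqref{eq:product} with $x_1=x_2=x/2$.

{\it The case $2<r<\infty$.} Let $i,j$ run over a product basis of $\cH_V$, and set $m_{ij}:=\Tr_B\,K|i\ket\bra j|K'^\dag$. The non-commutative Khintchine inequality \cite{LP}, applied twice \cite{HP}, states that
\[ \E\Big\|\sum_{ij}g_i\,\bar g'_j\,m_{ij}\Big\|_r\le C_r\max(\cN_1,\cN_2,\cN_3,\cN_4), \]
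where $C_r$ depends only on $r$ and
\begin{align*}
\cN_1&=\Big\|\Big(\sum_{ij}m_{ij}m_{ij}^\dag\Big)^{1/2}\Big\|_r, & \cN_2&=\Big\|\Big(\sum_{ij}m_{ij}^\dag m_{ij}\Big)^{1/2}\Big\|_r,\\
\cN_3&=\Big\|\sum_{ij}|i\ket\bra j|\otimes m_{ij}\Big\|_r, & \cN_4&=\Big\|\sum_{ij}|j\ket\bra i|\otimes m_{ij}\Big\|_r .
\end{align*}
For $K=K'=P$, the left hand side is $\E\|Y\|_r$.

Each $\cN_k$ is the Schatten norm of a matrix formed by arranging the blocks $m_{ij}$ in a row, a column or a square. It is thus a seminorm in $K$ and in $K'$. Replacing $K$ by $KD$, or $K'$ by $K'D'$, multiplies that matrix on one side by a contraction.

For $K=a\otimes b$ and $K'=a'\otimes b'$, write $i=(i_1,i_2)$ and $j=(j_1,j_2)$. Then $m_{ij}=\Gamma_{i_2j_2}\,a|i_1\ket\bra j_1|a'^\dag$, and the four norms factorise:
\begin{align*}
\cN_1&=\|a\|_r\|a'\|_2\|\Gamma\|_2, & \cN_2&=\|a\|_2\|a'\|_r\|\Gamma\|_2,\\
\cN_3&=\|a\|_2\|a'\|_2\|\Gamma\|_r, & \cN_4&=\|a\|_r\|a'\|_r\|\Gamma\|_r .
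\end{align*}
These are of the form \eqref{eq:product}, with the values of $(x,y)$ quoted in the main text.
\bigskip

{\bf C- Construction of the product subspace}

Fact (A2) locates suitable energy windows only up to $\eta V$. To land inside a narrower shell, we use a small part of $B$ to adjust the total energy.

Order the sites of $B$ lexicographically. Let $W$ consist of the first $\lfloor\epsilon V\rfloor$ of them, let $W_k\subset W$ consist of the first $k$, and set $B':=B\setminus W$. A lexicographic interval of the cube meets each axis-parallel line in a segment, so it has at most $2dL^{d-1}$ boundary bonds. The regions $B'$, $W_k$ and $W\setminus W_k$ are intersections of such intervals with $B$. Therefore
\beq\label{eq:four}
\|H-H_v-H_{B'}-H_{W_k}-H_{W\setminus W_k}\|_\infty\le C_1L^{d-1},
\eeq
where $C_1$ depends only on $d$, $h$ and $\kappa$.

Let $\chi_k$ be the product of a lowest eigenvector of $H_{W_k}$ and a highest eigenvector of $H_{W\setminus W_k}$. Let $\theta_k$ be the sum of the two eigenvalues. Moving one site changes each hamiltonian by a bounded operator, so $|\theta_{k+1}-\theta_k|\le C_2$, with $C_2$ depending only on $h$. By (A1), $\theta_k$ goes from $\epsilon Vu_++o(V)$ to $\epsilon Vu_-+o(V)$ as $k$ goes from $0$ to $W$. Set
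\[ C_0:=4(C_1+C_2+2),\qquad E_*:=\cE-\tfrac12C_0L^{d-1} . \]

Apply (A2) to $v$ at density $u_v$, and to $B'$ at density $u_B$. Let $Q_v$ and $Q_{B'}$ be the spectral projectors of the two unit intervals so obtained, and let $E_v$ and $E_{B'}$ be their midpoints. By the definition of a split,
\[ |E_*-E_v-E_{B'}-\epsilon Vu_B|\le\eta V+o(V). \]
Since $u_-<u_B<u_+$, we can choose $\eta$ so small that, for large $L$, the number $E_*-E_v-E_{B'}$ lies between the first and last values of $\theta_k$. Some $k$ then satisfies $|E_*-E_v-E_{B'}-\theta_k|\le C_2$.

Define $Q_B:=Q_{B'}\otimes|\chi_k\ket\bra\chi_k|$ and $Q:=Q_v\otimes Q_B$. The ranks obey \eqref{eq:Q} by (A2). By \eqref{eq:four},
\[ \|(H-E_*)Q\|_\infty\le C_1L^{d-1}+C_2+2\le\tfrac14C_0L^{d-1}. \]
Every eigenvalue of $H$ outside the shell is at distance at least $\frac12C_0L^{d-1}$ from $E_*$. Thus $1-P\le(H-E_*)^2/(\frac12C_0L^{d-1})^2$, and $Q(1-P)Q\le\frac14Q$. This proves \eqref{eq:Q}.
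\bigskip

{\bf D- Analysis of the variational formula}

{\it Small fractions.} For small $f$, every split has $u_B=u+O(f)$ and $\sigma_v\le\sigma_B$, so $\phi_r=\ell_1$. Since $s$ is differentiable and $s(u)=\beta u+p(\beta)$,
\[ \sigma_B=s(u)-f\,[p(\beta)+\beta u_v]+o(f), \]
uniformly in $u_v$. With $x=\frac12+\frac1r$, this gives
\[ \Phi_r(f)=\tfrac12s(u)+f\max_w\big[xs(w)-\tfrac12\beta w-\tfrac12p(\beta)\big]+o(f)=\tfrac12s(u)+f\big[x\,p\big(\tfrac{\beta}{2x}\big)-\tfrac12p(\beta)\big]+o(f). \]
Put $\alpha=\frac1{2x}=\frac r{r+2}$. The last bracket equals $x(1-\alpha)s_\alpha=s_\alpha/r$, which proves \eqref{eq:small}.

Strict convexity of $p$ shows that $s_\alpha=p(\beta)+[p(\alpha\beta)-p(\beta)]/(1-\alpha)$ is strictly decreasing in $\alpha$. It also gives $p(\beta/3)<\frac13p(0)+\frac23p(\beta/2)$, which is the inequality $s_{1/3}<\frac12(\log q+s_{1/2})$.

{\it Vanishing of $\gamma$.} From now on $r=1$, so that $\ell_2=\sigma_v+\sigma_B$ and $\ell_1-\ell_2=\frac12(\sigma_v-\sigma_B)$. By concavity $\ell_2\le s(u)$, with equality if and only if $s$ is affine between $u_v$ and $u_B$. Hence $\gamma\ge0$, and $\gamma=0$ exactly when some split with $\ell_2=s(u)$ has $\sigma_v\ge\sigma_B$.

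If $s$ is strictly concave near $u$, only the uniform split has $\ell_2=s(u)$. Then $\gamma=0$ if and only if $f\ge\frac12$. If $s$ is affine near $u$, take $u_v=u+\Delta$ with $\Delta>0$ small and fixed. At $f=\frac12$ this split has $\sigma_v-\sigma_B=\beta\Delta>0$. The inequality persists for slightly smaller $f$, where $\gamma$ therefore vanishes.

{\it The critical fraction.} Assume that $s$ is strictly concave on $[u_-,u_0]$. As a function of the split, $\ell_1$ is concave, and it is stationary when $3s'(u_v)=s'(u_B)$. Parametrise such pairs by $b=s'(u_B)\in(\beta,3\beta)$. Then $u_B<u<u_v<u_0$, and both densities decrease continuously and strictly with $b$. The corresponding fraction and entropy ratio are
\[ \frac f{1-f}=\frac{u-u_B}{u_v-u},\qquad\quad \frac{\sigma_v}{\sigma_B}=\frac{s(u_v)}{u_v-u}\cdot\frac{u-u_B}{s(u_B)} . \]
Both increase strictly from $0$ to $\infty$ with $b$. For the second, note that $s(w)/(w-u)$ decreases for $w>u$, because $s$ is concave and $s(u)>0$. There is thus a unique $f_c$ at which $\sigma_v=\sigma_B$. Since $s(u_v)>s(u_B)$, we have $f_c<\frac12$.

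For $f\le f_c$, we have $\ell_1\le\ell_2$ at the maximum of $\ell_1$. This point then maximises $\min(\ell_1,\ell_2)$, which is regime (i). For $f_c<f<\frac12$, we have $\ell_1>\ell_2$ at the maximum of $\ell_1$, and $\ell_1<\ell_2$ at the maximum $u_v=u$ of $\ell_2$. Between these two points $\ell_1$ increases and $\ell_2$ decreases. By concavity, the optimum is their unique crossing in this range, where $\sigma_v=\sigma_B$. This is regime (ii).

At the crossing, write $u_v=u+\Delta$, so that
\[ f\,s(u+\Delta)=(1-f)\,s\Big(u-\frac{f\Delta}{1-f}\Big). \]
As $f\uparrow\frac12$, the implicit function theorem gives $\Delta\sim(1-2f)s(u)/\beta$. If $s$ is $C^2$ near $u$ with $s''(u)<0$, then $\gamma=s(u)-\ell_2\sim\frac12|s''(u)|\Delta^2$. This is \eqref{eq:half}.
\bigskip

{\bf E- Arbitrary subspaces and arbitrary bases}

{\it Proof of \eqref{eq:univ}.} For any operator $A$, the second moments of the uniform measure give
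\[ \E\Big|\bra\psi|A|\psi\ket-\frac{\Tr\, PA}\Omega\Big|^2=\frac1{\Omega+1}\Big(\frac{\Tr\, PAPA^\dag}\Omega-\Big|\frac{\Tr\, PA}\Omega\Big|^2\Big). \]
Bounding either projector by the identity shows that $\Tr\, PAPA^\dag\le\min(\Tr\, PAA^\dag,\Tr\, PA^\dag A)$. The choice $A=|k\ket\bra j|\otimes1$ gives the first inequality.

The trace norm of a matrix is at most the sum of the lengths of its columns, and $\min(\pi_j,\pi_k)\le\pi_j^{1/3}\pi_k^{2/3}$. Hence
\[ \sqrt{\Omega+1}\ \E\|\delta\rho_v\|_1\le\sum_k\Big(\sum_j\pi_j^{1/3}\pi_k^{2/3}\Big)^{1/2}=\Big(\sum_j\pi_j^{1/3}\Big)^{3/2}=e^{S_{1/3}(\bar\rho_v)} . \]

To see that the index is optimal, take for $h$ a non-scalar one-site term. Then $P\le e^{-\beta(H-\cE)}$ implies $\bar\rho_v\le e^{o(V)}e^{-\beta H_v}/Z_v(\beta)$, so that $S_\alpha(\bar\rho_v)\le vs_\alpha+o(V)$ for $0<\alpha<1$. If $\frac13<\alpha<1$, then $s_\alpha<s_{1/3}$, and a bound with $S_\alpha$ would contradict \eqref{eq:small}. Larger $\alpha$ are excluded because $S_\alpha$ is non-increasing in $\alpha$.

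{\it Proof of \eqref{eq:eth}.} The trace norm has cotype two \cite{TJ}. That is, $(\sum_i\|A_i\|_1^2)^{1/2}\le C\,\E\|\sum_ig_iA_i\|_1$ for independent standard Gaussians $g_i$, with an absolute constant $C$. In any orthonormal basis of the shell, $Y=\sum_{ij}g_i\bar g'_j\,\Tr_B|i\ket\bra j|$. Apply the cotype inequality in $j$, then Minkowski's inequality, then the cotype inequality in $i$. This gives
\[ \Big(\sum_{ij}\big\|\Tr_B|i\ket\bra j|\big\|_1^2\Big)^{1/2}\le C^2\,\E\|Y\|_1, \]
and \eqref{eq:eth} follows from \eqref{eq:goal}.

Now let $\psi,\psi'$ be two distinct vectors of a Haar random basis of the shell. The operator $|\psi\ket\bra\psi|-|\psi'\ket\bra\psi'|$ has the law of $|\psi\ket\bra\psi'|+|\psi'\ket\bra\psi|$. Its conditional mean given $\psi$ is $\frac\Omega{\Omega-1}(|\psi\ket\bra\psi|-P/\Omega)$. By Jensen's inequality,
\[ 2\,\E\big\|\Tr_B|\psi\ket\bra\psi'|\big\|_1\ge\E\|\delta\rho_v\|_1=e^{-\gamma V+o(V)} . \]
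The exponent in \eqref{eq:eth} therefore cannot be improved for general bases.

\end{document}
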